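\documentclass[11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\calclayout

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{assu}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}

\begin{document}

\title[A Short Proof of Bootstrap Consistency]{A Short Proof of Bootstrap Consistency for Covariance Operators of Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sharipov and Wendler showed that the empirical covariance operator of a near epoch dependent functional time series and its block bootstrap version have the same Gaussian limit, and that the same is true of the sequential versions. We give a short proof which quotes no limit theorem for mixing sequences or for the block bootstrap. A martingale approximation yields the invariance principle and the convergence of the variance. These two properties alone imply bootstrap consistency, by a coupling of the resampled blocks with Brownian increments. The argument needs only $4+\delta$ moments, also in the sequential case, and allows every block length $p\to\infty$ with $p/n\to0$.
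\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Literature overview}

The limit distribution of an empirical covariance operator depends on the whole fourth order structure of the time series, so critical values are commonly obtained by resampling. Sharipov and Wendler \cite{SW} justified the nonoverlapping block bootstrap for this purpose. They gave a central limit theorem, a sequential limit theorem and a bootstrap version of each, under near epoch dependence on an absolutely regular process. Pilavakis, Paparoditis and Sapatinas \cite{PPS} treated the nonsequential moving block bootstrap for $L^4$-$m$-approximable series and block lengths $o(n^{1/3})$.

The proofs in \cite{SW} are reductions to four theorems on partial sums in Hilbert spaces, due to Dehling, Sharipov and Wendler \cite{DSW} and to Sharipov, Tewes and Wendler \cite{STW}. Most of the work lies in these two articles. They use a coupling for functionals of absolutely regular processes, a central limit theorem for such functionals, fourth moment inequalities, the maximal inequalities of M\'oricz and Lipschitz approximations of test functions. In return, they obtain almost sure bootstrap consistency for partial sums. The theorems of \cite{SW}, like ours, assert consistency in probability.

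For real valued data, the block bootstrap is known to need little more than a central limit theorem. Radulovi\'c \cite{Rad} showed this under strong mixing. Calhoun \cite{Cal} treated near epoch dependent sequences and their partial sum processes by a blocking argument, and Tewes, Politis and Nordman \cite{TPN} reduced bootstrap consistency to the consistency of the subsampling distribution and its variance. The use of the Mallows metric for the bootstrap goes back to Bickel and Freedman \cite{BF}. Betken, Dehling and Kroll \cite{BDK} applied distances of this type to a block bootstrap under mixing conditions.

The purpose of this note is to prove all four theorems of \cite{SW} by one short argument. The main simplification is Lemma \ref{lemBoot}: for any stationary sequence in a separable Hilbert space, the invariance principle and the convergence of the variance imply the consistency of the sequential block bootstrap. Indeed, the invariance principle makes any fixed number of adjacent block sums asymptotically independent, and by subadditivity a fixed number is enough. It also controls the fluctuations inside the blocks. So the bootstrap needs no dependence estimate and no tightness proof of its own. We are not aware of an earlier statement of this lemma; the closest results known to us are those of \cite{Rad} and \cite{TPN}.

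We also prove the invariance principle in full, without blocking into almost independent pieces and without higher moment inequalities. The ideas in this part are not new. The projective condition and the martingale decomposition are due to Gordin \cite{Gor}, the martingale is the one used by Heyde \cite{Hey}, and the remainder is handled with the grid argument of Voln\'y and Samek \cite{VS} and Giraudo \cite{Gir}.

The remainder of this section fixes the notation. Section \ref{sec2} contains the theorems and Section \ref{sec3} the proofs. The statistical procedures are those of \cite{SW}, where simulations can be found.

\subsection{Hilbert-Schmidt operators}

All Hilbert spaces are real and separable, and their inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random vector $U$ we set $\|U\|_r=(E\|U\|^r)^{1/r}$. The Hilbert-Schmidt operators on a Hilbert space $H$ form the Hilbert space $H\otimes H$, and $x\otimes y=\langle x,\cdot\rangle y$ has norm $\|x\|\|y\|$. For a stationary $H$-valued sequence $(X_i)_{i\in\Z}$, the covariance operator and its estimator are
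\begin{equation*}
V_X=E\big[(X_0-EX_0)\otimes(X_0-EX_0)\big],\qquad
\hat V_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)\otimes(X_i-\bar X_n).
\end{equation*}
Here and below, a bar with index $n$ denotes the mean of the first $n$ terms of a sequence.

For a Hilbert space $K$, the space $D_K[0,1]$ of cadlag functions carries the Skorokhod metric, which is bounded by the uniform distance. We write $w(x,\eta)=\sup_{|t-u|\le\eta}\|x(t)-x(u)\|$, and $[\cdot]$ for the integer part. A Brownian motion with covariance operator $C$ is a continuous process starting at $0$ whose increments are independent, with law $N(0,\eta C)$ over an interval of length $\eta$.

\subsection{Dependence conditions}

Let $(\xi_i)_{i\in\Z}$ be a stationary sequence, realized as the coordinate process on its path space with shift $T$. Let $\F_a^b=\sigma(\xi_i:a\le i\le b)$. The sequence is absolutely regular if
\begin{equation*}
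\beta_m=E\sup_{A\in\F_m^\infty}\big|P(A\mid\F_{-\infty}^0)-P(A)\big|\to0.
\end{equation*}
In this case $T$ is ergodic. Moreover, the joint law of an $\F_{-\infty}^0$-measurable and an $\F_m^\infty$-measurable variable differs from the product of its marginals by a signed measure $\nu$ such that $|\nu|$ has mass at most $2\beta_m$. See Bradley \cite{Bra} for both facts.

A sequence $X_i=X_0\circ T^i$ is $L_2$-near epoch dependent (NED) on $(\xi_i)_{i\in\Z}$ with approximation constants $a_m\to0$ if there are measurable functions $f_m$ with
\begin{equation*}
E\big\|X_0-f_m(\xi_{-m},\ldots,\xi_m)\big\|^2\le a_m.
\end{equation*}

\subsection{Bootstrap}

Given a block length $p=p_n$, let $k=[n/p]$ and $I_j=(X_{(j-1)p+1},\ldots,X_{jp})$ for $j=1,\ldots,k$. The nonoverlapping block bootstrap sample $X_1^\star,\ldots,X_{kp}^\star$ (see Carlstein \cite{Car}) is the concatenation of $I_{J_1},\ldots,I_{J_k}$. Conditionally on the data, the labels $J_1,\ldots,J_k$ are independent and uniform on $\{1,\ldots,k\}$. Other sequences are resampled in the same way.

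With $E^\star$ denoting the expectation given the data, conditional weak convergence in probability, $U_n^\star\Rightarrow^\star U$, means that
\begin{equation*}
\sup_f\big|E^\star f(U_n^\star)-Ef(U)\big|\to0\quad\text{in probability},
\end{equation*}
where $f$ ranges over the $1$-Lipschitz functions bounded by $1$. This implies $U_n^\star\Rightarrow U$ under the joint law of data and labels. It is not affected by errors which are $o_P(1)$ under this joint law.

\section{Main results}\label{sec2}

\subsection{Limit theorems}

We work throughout under the conditions of \cite[Theorem 2.1]{SW}.

\begin{assu}\label{assu}
The sequence $(X_i)_{i\in\Z}$ is $L_2$-NED on an absolutely regular process, and for some $\delta>0$
\begin{enumerate}
\item $E\|X_0\|^{4+\delta}<\infty$,
\item $\sum_{m=1}^\infty a_m^{\delta/(2+2\delta)}<\infty$,
\item $\sum_{m=1}^\infty\beta_m^{\delta/(4+\delta)}<\infty$.
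\end{enumerate}
\end{assu}

Let $Y_i=(X_i-EX_0)\otimes(X_i-EX_0)-V_X$. The long run covariance operator of this sequence is given by
\begin{equation}\label{LRC}
\langle C_\infty x,y\rangle=\sum_{j\in\Z}E\big[\langle Y_0,x\rangle\langle Y_j,y\rangle\big],\qquad x,y\in H\otimes H.
\end{equation}
(The centering by $V_X$ is left implicit in the corresponding formula of \cite{SW}.) The sequential process is
\begin{equation*}
W_n(t)=\frac{[nt]}{\sqrt n}\big(\hat V_{[nt]}-V_X\big),\qquad t\in[0,1],
\end{equation*}
with $W_n(t)=0$ for $t<1/n$.

\begin{theo}\label{theoLimit}
Under Assumption \ref{assu}, the series \eqref{LRC} converges absolutely, and
\begin{equation*}
W_n\Rightarrow W\quad\text{in }D_{H\otimes H}[0,1],
\end{equation*}
where $W$ is a Brownian motion with covariance operator $C_\infty$. In particular, $\sqrt n(\hat V_n-V_X)\Rightarrow N(0,C_\infty)$.
\end{theo}

\subsection{Bootstrap consistency}

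Let $V_n^\star$ be the empirical covariance operator of $X_1^\star,\ldots,X_{kp}^\star$, and let
\begin{equation*}
W_n^\star(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\Big((X_i^\star-\bar X_{kp}^\star)\otimes(X_i^\star-\bar X_{kp}^\star)-\hat V_n\Big),\qquad t\in[0,1].
\end{equation*}

\begin{theo}\label{theoBoot}
Under Assumption \ref{assu}, if $p\to\infty$ and $p/n\to0$, then
\begin{equation*}
W_n^\star\Rightarrow^\star W\quad\text{in }D_{H\otimes H}[0,1].
\end{equation*}
In particular, $\sqrt{kp}\,(V_n^\star-\hat V_n)\Rightarrow^\star N(0,C_\infty)$.
\end{theo}

These two statements contain Theorems 2.1, 2.2, 2.4 and 2.5 of \cite{SW}. The hypotheses of Theorem 2.4 there imply Assumption \ref{assu} with the parameter called $\delta'$ in place of $\delta$. Theorems 2.2 and 2.5 there require
\begin{equation*}
E\|X_0\|^{8+\delta}<\infty,\qquad\sum_m m^2a_m^{\delta/(12+2\delta)}<\infty,\qquad\sum_m m^2\beta_m^{\delta/(8+\delta)}<\infty.
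\end{equation*}
This implies Assumption \ref{assu} with $4+\delta$ in place of $\delta$, since $\frac{4+\delta}{10+2\delta}\ge\frac{\delta}{12+2\delta}$ and $\frac{4+\delta}{8+\delta}\ge\frac{\delta}{8+\delta}$. In \cite{SW} the block length is also required to be nondecreasing, constant on dyadic ranges and of order $O(n^{1-\epsilon})$. None of this is needed here.

\section{Proofs}\label{sec3}

\subsection{Auxiliary results}

We use the ergodic theorem, Doob's $L_2$ inequality and the basic theory of weak convergence \cite{Bil}. In particular, if processes $U_n$ converge weakly in $D_K[0,1]$ to a continuous process and $\eta_n\to0$, then $w(U_n,\eta_n)\to0$ in probability. Apart from this, we quote two classical facts.

\begin{itemize}
\item[(A)] If $(D_i)$ is a stationary, ergodic, square integrable martingale difference sequence in $\R^q$, then $(n^{-1/2}\sum_{i=1}^{[nt]}D_i)_{t\in[0,1]}$ converges weakly to a Brownian motion with the covariance matrix of $D_0$. See \cite[Theorem 18.3]{Bil} for $q=1$; in general, combine \cite[Theorem 7.1.4]{EK} with the ergodic theorem.
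\item[(B)] For laws on a Hilbert space with finite second moments, let
\begin{equation*}
d(\mu,\gamma)=\inf\big\{\|U-G\|_2:U\sim\mu,\ G\sim\gamma\big\}.
\end{equation*}
The infimum is attained and $d$ is a metric (the Mallows metric). The empirical distribution of $L$ independent variables with law $\gamma$ converges to $\gamma$ in this metric almost surely as $L\to\infty$. See \cite[Lemmas 8.1 and 8.4]{BF}.
\end{itemize}

We write $E_i=E[\,\cdot\mid\F_{-\infty}^i]$, $Q_i=\mathrm{Id}-E_i$ and $P_i=E_i-E_{i-1}$. These are orthogonal projections in $L_2$. Put $s=2+\delta/2$, and let $r\in(1,2)$ be given by $1/r+1/s=1$. For a centered sequence $Z_i=Z_0\circ T^i$ in a Hilbert space $K$, with partial sums $S_n=Z_1+\cdots+Z_n$, consider Gordin's condition
\begin{equation}\label{G}
\|Z_0\|_s<\infty,\qquad\Theta:=\sum_{j\ge1}\|E_0Z_j\|_r+\sum_{j\le0}\|Q_0Z_j\|_r<\infty.
\end{equation}
The rates of $a_m$ and $\beta_m$ enter only through the following lemma.

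\begin{lem}\label{lemNED}
If Assumption \ref{assu} holds and $EX_0=0$, then both $Z_i=X_i$ and $Z_i=Y_i$ satisfy \eqref{G}.
\end{lem}

\begin{proof}
We have $Z_0=\phi(X_0)-E\phi(X_0)$ with $\phi(x)=x$ or $\phi(x)=x\otimes x$, so $\|Z_0\|_s<\infty$. For $m\ge1$ let
\begin{equation*}
X'=E[X_0\mid\F_{-m}^m],\qquad Z'=\phi(X')-E\phi(X'),\qquad R=1+\|X_0\|+\|X'\|.
\end{equation*}
Then $\|X_0-X'\|_2^2\le a_m$, and $\|R\|_{4+\delta}$ and $\|Z'\|_s$ are bounded uniformly in $m$. With $\lambda=\delta/(1+\delta)$,
\begin{equation*}
\|\phi(X_0)-\phi(X')\|\le\|X_0-X'\|R\le\|X_0-X'\|^\lambda R^{2-\lambda}.
\end{equation*}
Since $\frac\lambda2+\frac{2-\lambda}{4+\delta}=\frac{2+\lambda(1+\delta/2)}{4+\delta}\le\frac{2+\delta}{4+\delta}=\frac1r$, H\"older's inequality gives
\begin{equation*}
\|Z_0-Z'\|_r\le2\|X_0-X'\|_2^\lambda\,\|R\|_{4+\delta}^{2-\lambda}\le Ca_m^{\delta/(2+2\delta)}.
\end{equation*}

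Next we argue as Yoshihara \cite{Yos}. Let $h$ be a $K$-valued, $\F_{-\infty}^{-2m}$-measurable variable with $\|h\|_s\le1$, and let $\nu$ be the law of $(h,Z')$ minus the product of its marginals. The measure $|\nu|$ has mass at most $2\beta_m$ and is dominated by the sum of these two laws. As $EZ'=0$, H\"older's inequality gives
\begin{equation*}
|E\langle h,Z'\rangle|\le\int\|x\|\|y\|\,d|\nu|(x,y)\le(2\beta_m)^{1-2/s}\,2^{2/s}\|Z'\|_s\le C\beta_m^{\delta/(4+\delta)}.
\end{equation*}
By duality, the same bound holds for $\|E_{-j}Z'\|_r$ when $j\ge2m$. For such $j$ we also have $Q_jZ'=0$. Taking $m=[j/2]$, we get for $j\ge2$
\begin{align*}
\|E_0Z_j\|_r+\|Q_0Z_{-j}\|_r&=\|E_{-j}Z_0\|_r+\|Q_jZ_0\|_r\\
&\le3\|Z_0-Z'\|_r+\|E_{-j}Z'\|_r\le C\big(a_m^{\delta/(2+2\delta)}+\beta_m^{\delta/(4+\delta)}\big),
\end{align*}
which is summable in $j$.
\end{proof}

\begin{lem}\label{lemMart}
Under \eqref{G}, there are martingale differences $D_i=D_0\circ T^i\in L_2$ and variables $g_i=g_0\circ T^i\in L_r$ such that $M_n=D_1+\cdots+D_n$ satisfies
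\begin{equation*}
S_n-M_n=g_0-g_n\qquad\text{and}\qquad\|S_n-M_n\|_2=o(\sqrt n).
\end{equation*}
\end{lem}

\begin{proof}
For $a\le b$ let $A=Z_a+\cdots+Z_b$ and $A'=A\circ T$. By stationarity, $\|E_{-1}A\|_2=\|E_0A'\|_2$ and $E\langle A-A',A+A'\rangle=0$. Hence
\begin{align*}
\|P_0A\|_2^2=\|E_0A\|_2^2-\|E_0A'\|_2^2&=E\langle A-A',E_0(A+A')\rangle\\
&=-E\langle A-A',Q_0(A+A')\rangle.
\end{align*}
As $A-A'=Z_a-Z_{b+1}$, it follows that
\begin{equation*}
\Big\|\sum_{j=a}^bP_0Z_j\Big\|_2^2\le4\|Z_0\|_s\min\Big\{\sum_{j\ge a}\|E_0Z_j\|_r,\ \sum_{j\le b+1}\|Q_0Z_j\|_r\Big\}.
\end{equation*}
This tends to $0$ if $a\to\infty$ or $b\to-\infty$. So $D_i=\sum_{j\in\Z}P_iZ_j$ converges in $L_2$ and defines a stationary martingale difference sequence. By \eqref{G}, the series
\begin{equation*}
g_i=\sum_{j\in\Z}\big(E_iZ_j-1_{\{j\le i\}}Z_j\big)
\end{equation*}
converges in $L_r$. Termwise subtraction gives $g_i-g_{i-1}=D_i-Z_i$, which proves the first claim.

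For the second, we use the orthogonal decomposition
\begin{equation*}
S_n-M_n=(E_0+Q_n)S_n+\sum_{i=1}^n(P_iS_n-D_i).
\end{equation*}
The first term has squared $L_2$ norm $E\langle S_n,(E_0+Q_n)S_n\rangle\le\|S_n\|_s\Theta$, which is $o(n)$ by the ergodic theorem in $L_s$. The norms $\|P_iS_n-D_i\|_2=\|\sum_{j=1-i}^{n-i}P_0Z_j-D_0\|_2$ are bounded and tend to $0$ as $\min\{i,n-i\}\to\infty$. So the sum of their squares is $o(n)$ as well.
\end{proof}

\begin{lem}\label{lemIP}
Under \eqref{G}, there is a Brownian motion $B$ in $K$ such that
\begin{equation}\label{IP}
\big(n^{-1/2}S_{[nt]}\big)_{t\in[0,1]}\Rightarrow B\qquad\text{and}\qquad n^{-1}E\|S_n\|^2\to E\|B(1)\|^2.
\end{equation}
Its covariance operator $C_Z$ is given by the absolutely convergent series $\langle C_Zx,y\rangle=\sum_{j\in\Z}E[\langle Z_0,x\rangle\langle Z_j,y\rangle]$.
\end{lem}

\begin{proof}
Let $C_Z$ be the covariance operator of $D_0$, and let $B$ be a Brownian motion with this covariance operator. Lemma \ref{lemMart} gives the second part of \eqref{IP}, and also $n^{-1}E[\langle S_n,x\rangle\langle S_n,y\rangle]\to\langle C_Zx,y\rangle$. The left side is the Ces\`aro mean of the series in the statement. This series converges absolutely: for $j\ge1$ and $m=[j/2]$, splitting $Z_0=Q_mZ_0+E_mZ_0$ yields
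\begin{equation*}
\big|E[\langle Z_0,x\rangle\langle Z_j,y\rangle]\big|\le\|x\|\|y\|\|Z_0\|_s\big(\|Q_0Z_{-m}\|_r+\|E_0Z_{j-m}\|_r\big),
\end{equation*}
and negative $j$ follow by symmetry.

Let $\pi_q$ be the projection onto the span of the first $q$ vectors of an orthonormal basis of $K$. By (A), $n^{-1/2}\pi_qM_{[n\cdot]}\Rightarrow\pi_qB$. By Doob's inequality, both $n^{-1}E\max_{m\le n}\|M_m-\pi_qM_m\|^2$ and $E\sup_t\|B(t)-\pi_qB(t)\|^2$ are at most $4\|D_0-\pi_qD_0\|_2^2$, which tends to $0$ as $q\to\infty$. Therefore $n^{-1/2}M_{[n\cdot]}\Rightarrow B$.

It remains to compare $S$ with $M$. Following \cite{VS,Gir}, we do so on a grid of mesh $\ell=\lceil n^{1-r/2}\rceil$, which has $N=[n/\ell]+1=O(n^{r/2})$ points in $[0,n]$. For $0\le m\le n$ and $j=[m/\ell]$,
\begin{equation*}
\|S_m-M_{j\ell}\|\le\|g_0\|+\|g_{j\ell}\|+\ell\Big(\frac1\ell\sum_{i=j\ell+1}^{(j+1)\ell}\|Z_i\|^s\Big)^{1/s}.
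\end{equation*}
The maximum of $N$ members of a uniformly integrable family of variables $\zeta\ge0$ is $o_P(N)$, because its mean is at most $c+N\sup_\zeta E[\zeta1_{\{\zeta>c\}}]$ for every $c>0$. This applies to the variables $\|g_i\|^r$ and to the averages of the variables $\|Z_i\|^s$. Since $1-\frac r2+\frac r{2s}=\frac12$, we obtain
\begin{equation*}
\max_{m\le n}\|S_m-M_{\ell[m/\ell]}\|=o_P\big(N^{1/r}+\ell N^{1/s}\big)=o_P(\sqrt n).
\end{equation*}
Finally, $\max_{m\le n}\|M_m-M_{\ell[m/\ell]}\|=o_P(\sqrt n)$, because $B$ is continuous and $\ell/n\to0$.
\end{proof}

The last lemma makes no reference to the process $(\xi_i)_{i\in\Z}$.

\begin{lem}\label{lemBoot}
Let $(Z_i)_{i\in\Z}$ be any stationary sequence in a Hilbert space $K$ that satisfies \eqref{IP} for a Brownian motion $B$. If $p\to\infty$ and $p/n\to0$, then $B_n^\star\Rightarrow^\star B$, where
\begin{equation*}
B_n^\star(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\big(Z_i^\star-\bar Z_n\big).
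\end{equation*}
\end{lem}

\begin{proof}
Let $\gamma$ be the law of $B(1)$ and $\sigma^2=E\|B(1)\|^2$. For $x=(x_1,\ldots,x_L)\in K^L$ with empirical distribution $\mu_x$, put $F(x)=L\,d(\mu_x,\gamma)^2$. Define
\begin{equation*}
U_j=p^{-1/2}\big(S_{jp}-S_{(j-1)p}\big),\qquad d_n=d\big(\mu_{(U_1,\ldots,U_k)},\gamma\big).
\end{equation*}

\emph{Step 1: $Ed_n^2\to0$.} By the triangle inequality for $d$, the function $F$ is continuous on each $K^L$. For tuples $x,y$ with concatenation $(x,y)$ we have
\begin{equation}\label{sub}
F(x)\le\sum_{j=1}^L\big(\|x_j\|^2+\sigma^2\big),\qquad F(x,y)\le F(x)+F(y).
\end{equation}
The first bound comes from the independent coupling. The second comes from mixing optimal couplings for $x$ and $y$, with weights proportional to the lengths of these tuples. Fix $L$, and cut $(U_1,\ldots,U_k)$ into $[k/L]$ groups of length $L$ and a shorter remainder. By \eqref{sub} and stationarity,
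\begin{equation*}
Ed_n^2\le\frac1LEF(U_1,\ldots,U_L)+\frac Lk\big(E\|U_1\|^2+\sigma^2\big).
\end{equation*}
By \eqref{IP} for the sample sizes $Lp$, the vector $(U_1,\ldots,U_L)$ converges weakly to a vector $(G_1,\ldots,G_L)$ of independent variables with law $\gamma$. Since also $E\|U_j\|^2\to\sigma^2$, the variables $\|U_j\|^2$ are uniformly integrable. By \eqref{sub}, so is $F(U_1,\ldots,U_L)$. As $k\to\infty$, we conclude that
\begin{equation*}
\limsup_{n\to\infty}Ed_n^2\le\frac1LEF(G_1,\ldots,G_L).
\end{equation*}
Now let $L\to\infty$. The variables $L^{-1}F(G_1,\ldots,G_L)$ tend to $0$ almost surely by (B), and they are uniformly integrable by \eqref{sub}. So the right side tends to $0$.

\emph{Step 2: Fluctuations inside the blocks.} Let
\begin{equation*}
\Delta_m=\frac{S_m-m\bar Z_n}{\sqrt{kp}},\qquad\omega_n=\max\big\{\|\Delta_b-\Delta_a\|:0\le a\le b\le n,\ b-a\le p\big\}.
\end{equation*}
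By \eqref{IP} and $kp/n\to1$, the process $\Delta_{[nt]}$ converges weakly to the continuous process $B(t)-tB(1)$. As $p/n\to0$, we get $\omega_n\to0$ in probability. Every bootstrap block is a block of the data, so $\|B_n^\star(t)-B_n^\star([kt]/k)\|\le\omega_n$ for all $t$, whichever blocks are drawn. Also $\|\Delta_{kp}\|\le\omega_n$, because $\Delta_n=0$ and $n-kp<p$.

\emph{Step 3: Coupling.} Fix the data. By (B), there is a pair $(J,G)$ with $J$ uniform on $\{1,\ldots,k\}$, $G\sim\gamma$ and $E^\star\|U_J-G\|^2=d_n^2$. (If several $U_j$ coincide, choose the label uniformly among them.) Take a Brownian motion $B$ and set $G_j=\sqrt k\,\big(B(j/k)-B((j-1)/k)\big)$. Given $B$, draw $J_1,\ldots,J_k$ independently, with $J_j$ following the conditional law of $J$ given $G=G_j$. The pairs $(J_j,G_j)$ are then independent copies of $(J,G)$, so we may use $J_1,\ldots,J_k$ as the bootstrap labels. For $l=0,\ldots,k$,
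\begin{equation*}
B_n^\star(l/k)-B(l/k)=\frac1{\sqrt k}\sum_{j=1}^l\big(U_{J_j}-G_j-\bar U_k\big)+\frac lk\Delta_{kp}.
\end{equation*}
The summands are independent and centered, with second moments at most $d_n^2$. Doob's inequality and Step 2 give
\begin{equation*}
E^\star\sup_{t\in[0,1]}\|B_n^\star(t)-B(t)\|\le2d_n+2\omega_n+Ew(B,1/k).
\end{equation*}
The last term tends to $0$ by dominated convergence, so the right side tends to $0$ in probability. It bounds $|E^\star f(B_n^\star)-Ef(B)|$ for all bounded $1$-Lipschitz functions $f$.
\end{proof}

\subsection{Proof of the main results}

Neither the assumptions nor the statistics change under translations, so we may assume $EX_0=0$. By Lemmas \ref{lemNED} and \ref{lemIP}, both $(X_i)$ and $(Y_i)$ satisfy \eqref{IP}. The series \eqref{LRC} converges absolutely, and the limit process for $(Y_i)$ is $W$. What is left is to show that estimating the mean has no effect.

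\begin{proof}[Proof of Theorem \ref{theoLimit}]
We have $m(\hat V_m-V_X)=\sum_{i=1}^mY_i-m\bar X_m\otimes\bar X_m$. So it suffices to show that $\max_{m\le n}m\|\bar X_m\|^2=o_P(\sqrt n)$. For every $m_0$,
\begin{equation*}
\max_{m\le n}\frac{m\|\bar X_m\|^2}{\sqrt n}\le\max_{m\le m_0}\frac{m\|\bar X_m\|^2}{\sqrt n}+\Big(\max_{m\le n}\frac{m\|\bar X_m\|}{\sqrt n}\Big)\sup_{m>m_0}\|\bar X_m\|.
\end{equation*}
The first term tends to $0$ as $n\to\infty$. The factor in parentheses is $O_P(1)$ by \eqref{IP} for $(X_i)$. The supremum tends to $0$ almost surely as $m_0\to\infty$, by the ergodic theorem. This proves $W_n\Rightarrow W$, and evaluation at $t=1$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoBoot}]
Lemma \ref{lemBoot} for $(X_i)$ and $\|\bar X_n\|=O_P(n^{-1/2})$ show that, under the joint law of data and labels,
\begin{equation*}
\rho_n:=\max_{m\le kp}\Big\|\sum_{i=1}^mX_i^\star\Big\|=O_P(\sqrt n).
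\end{equation*}
Let $B_n^\star$ be the process of Lemma \ref{lemBoot} for $(Y_i)$, so that $B_n^\star\Rightarrow^\star W$. We have $Y_i^\star=X_i^\star\otimes X_i^\star-V_X$ and $\hat V_n=V_X+\bar Y_n-\bar X_n\otimes\bar X_n$. With $c=\bar X_{kp}^\star$, this gives
\begin{equation*}
W_n^\star(t)-B_n^\star(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\big(c\otimes c-c\otimes X_i^\star-X_i^\star\otimes c+\bar X_n\otimes\bar X_n\big).
\end{equation*}
Since $\|c\|\le\rho_n/(kp)$,
\begin{equation*}
\sup_{t\in[0,1]}\|W_n^\star(t)-B_n^\star(t)\|\le\frac{3\rho_n^2}{(kp)^{3/2}}+\sqrt{kp}\,\|\bar X_n\|^2=O_P(n^{-1/2}).
\end{equation*}
Hence $W_n^\star\Rightarrow^\star W$. The last claim follows because $W_n^\star(1)=\sqrt{kp}\,(V_n^\star-\hat V_n)$ and evaluation at $t=1$ is $1$-Lipschitz.
\end{proof}

\end{document}
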